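# Exact Bounds for Importance Weighting of Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for importance weighting are usually proved for empirical risk minimization, through uniform convergence. We ask what can be guaranteed under a known covariate shift when all that is known about a learner is its rate of convergence without shift. We give an exact answer: the best possible guarantee is an explicit linear combination of the expected order statistics of the importance weights. It is attained by a parameter-free reduction that trains the learner on the level sets of the weights, and it cannot be improved for any sample size or any distribution of the weights. The formula shows that the cost of a shift is a Lorentz norm of the weights, which can be infinite when the corresponding Rényi divergence is finite. The answer changes if the output must belong to the hypothesis set, in which case rejection sampling is optimal up to a constant. For a learner with rate $n^{-1/2}$ and weights with bounded second moment, the optimal guarantee is of order $m^{-1/3}$ with one hypothesis, $m^{-q/(2q+1)}$ with $q$ hypotheses, and $\sqrt{(\log m)/m}$ with no restriction.

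## 1 Introduction

Training points are often drawn from a source distribution $Q$ that differs from the target distribution $P$, while the labels follow the same rule under both. The standard correction multiplies the loss at each training point by the importance weight $w(x)=P(x)/Q(x)$. Cortes, Mansour and Mohri [6] showed that this works even for unbounded weights, provided that the loss class has finite pseudo-dimension and that $d_2(P\|Q)=\mathrm E_Q[w^2]$ is finite. Later work extended the underlying deviation bounds [5, 8] and treated particular estimators [14].

These analyses depend on the structure of the learner. Some problems can be learned although uniform convergence fails [17], including problems in multiclass classification [7, 4] and the learning of partial concepts [1]. For a learner that is available only as a black box, the established method is to imitate a target sample by rejection sampling [20, 16], whose cost for unbounded weights was determined in [3]. Rejection sampling is set aside in [6] because it discards most of the data. Indeed, from a rate of $n^{-1/2}$ and a bounded second moment, it guarantees only $m^{-1/3}$ with $m$ source examples.

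This raises a question. Is the advantage over rejection sampling a feature of uniform convergence, or is it available to every learner? More precisely, *what is the best guarantee under shift that follows from a learner's rate without shift?*

We show that the following procedure, which we call *slicing*, gives exactly the best guarantee:

> To predict at $x$, draw $t$ uniformly from $[0,w(x)]$ and run the learner, without weights, on the training examples whose weight exceeds $t$.

Slicing uses different hypotheses at different points. We prove that this is necessary, and we determine what can be achieved with any fixed number $q$ of hypotheses. For the rate $n^{-1/2}$ and shifts with $d_2(P\|Q)\le 2$, the results are as follows.

| Output allowed | Optimal guarantee | Method |
|---|---|---|
| One hypothesis | $\Theta(m^{-1/3})$ | rejection sampling |
| $q$ hypotheses, $q$ fixed | $\Theta(m^{-q/(2q+1)})$ | rejection sampling within $q$ weight bins |
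| Any predictor | $(\tfrac12+o(1))\sqrt{(\log m)/m}$ | slicing |

Several ingredients have precedents. Writing a density as a mixture of its level sets is the basis of slice sampling [15], and randomized localization at the test point is used in conformal prediction [12]. Fitting one model per propensity-score stratum was proposed in [2]. The integral in our bound also appears in multiplier inequalities for empirical processes [13, 9] and, in a special case, in the proof of Theorem 5 of [6]. Those results control the supremum of a weighted empirical process. To our knowledge, neither the bound for arbitrary learners nor the matching lower bounds were known.

Section 2 defines the optimal guarantee, and Section 3 computes it for unrestricted predictors. Section 4 compares the result with the Rényi divergences. Section 5 treats predictors made of $q$ hypotheses, with the main lower bound proved in the Appendix.

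## 2 Preliminaries

### 2.1 Problems and rates

A *problem* consists of an input space $X$, a loss $L(x,\hat y,y)\in[0,1]$, a hypothesis set $H$, and a family $F$ of labeling rules, that is, of conditional distributions of $y$ given $x$. It is *agnostic* if $F$ contains all rules, and *realizable* if each rule in $F$ admits a hypothesis with zero loss.

For a possibly randomized predictor $h$, let $L_h(x)$ be its expected loss at $x$. We write $R_D(h)=\mathrm E_{x\sim D}[L_h(x)]$ and $R=R_P$. The *excess risk* of $h$ under $D$ is $R_D(h)-\inf_{h'\in H}R_D(h')$. All maps are assumed measurable, and logarithms are natural.

A learner has *rate* $r$ if, for every $n\ge0$, every distribution $D$ on $X$ and every rule in $F$, its expected excess risk from $n$ i.i.d. examples is at most $r(n+1)$. It is *proper* if its output lies in $H$. Throughout, we assume that $r=1$ on $(0,1]$, that $r(z)\to0$ as $z\to\infty$, and that
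$$\rho(z)=z\,r(z),\qquad \rho(0)=0,$$
is concave and nondecreasing. Then $r$ is nonincreasing, and the increments
$$c_i=\rho(i)-\rho(i-1)$$
satisfy $1=c_1\ge c_2\ge\cdots\to0$. The main examples are
$$r_{p,\beta}(z)=\min\{1,(p/z)^\beta\},\qquad p\ge1,\quad 0<\beta\le1 .$$

A *$q$-piece predictor* consists of $q$ hypotheses from $H$ and a rule, possibly randomized, that selects one of them at each $x$. Fix a rate $r$, a sample size $m\ge1$, and a law $\nu$ on $[0,\infty)$ with mean one. The optimal guarantee is
$$\mathcal E_q=\sup_{\text{problem},\,P,\,Q}\ \inf_{\text{algorithm}}\ \sup_{f\in F}\ \Big(\mathrm E[R(\hat h)]-\inf_{h\in H}R(h)\Big).$$
The first supremum is over problems that have a proper learner of rate $r$, and over pairs $P\ll Q$ for which $w=dP/dQ$ has law $\nu$ under $Q$. The algorithm receives $m$ labeled examples from $Q$, may know $P$ and $Q$, and returns a $q$-piece predictor $\hat h$. We write $\mathcal E_\infty$ when $\hat h$ is unrestricted.

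### 2.2 Level sets of the weights

Let $S(t)=Q[w>t]$, and let $w^*$ be the nonincreasing function on $(0,1)$ whose law under the uniform distribution is $\nu$. Let $w_{(1)}\ge\dots\ge w_{(m+1)}$ be the order statistics of $m+1$ independent draws from $\nu$. Define
$$\Lambda=\frac1{m+1}\sum_{i=1}^{m+1}c_i\,\mathrm E[w_{(i)}],\qquad \phi(s)=\frac{\rho((m+1)s)}{m+1}. \tag{1}$$
When $P=Q$, we have $\Lambda=r(m+1)$.

**Lemma 1.** *Let $n_t\sim\mathrm{Bin}(m,S(t))$ and $N_t\sim\mathrm{Bin}(m+1,S(t))$. Then*
$$\Lambda=\int_0^\infty\frac{\mathrm E[\rho(N_t)]}{m+1}\,dt=\int_0^\infty S(t)\,\mathrm E[r(n_t+1)]\,dt, \tag{2}$$
$$\Lambda\le\int_0^\infty\phi(S(t))\,dt=\int_0^1w^*(s)\,\phi'(s)\,ds. \tag{3}$$

*Proof.* Take $N_t$ to be the number of the $m+1$ draws that exceed $t$. Then $\rho(N_t)=\sum_ic_i1_{w_{(i)}>t}$, and integration gives the first equality. For the second, multiply the identity
$$\binom mn r(n+1)=\frac1{m+1}\binom{m+1}{n+1}\rho(n+1)$$
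by $S(t)^{n+1}(1-S(t))^{m-n}$ and sum over $n$. The inequality in (3) is Jensen's. The last equality follows from $\phi(S(t))=\int_0^1 1_{w^*(s)>t}\,\phi'(s)\,ds$. □

## 3 Learning Guarantees - Unrestricted Case

Let $\mathcal A$ be a learner. For $t\ge0$, let $h_t$ be its output on the training examples with $w(x_i)>t$, taken in their original order. The *sliced predictor* is
$$\hat h(x)=h_{Uw(x)}(x),\qquad U\text{ uniform on }[0,1].$$
It requires at most $m+1$ calls to $\mathcal A$. It needs $w$ only up to a constant factor and uses no other information about $P$, $Q$ or $r$. For a loss that is convex in the prediction, averaging over $U$ gives a deterministic predictor that is at least as good.

**Theorem 1 (slicing).** *If $\mathcal A$ has rate $r$, whether or not it is proper, then*
$$\mathrm E[R(\hat h)]\le\inf_{h\in H}R(h)+\Lambda .$$

*Proof.* When $S(t)>0$, let $Q_t$ be $Q$ conditioned on $\{w>t\}$. By construction, $w(x)L_{\hat h}(x)=\int_0^{w(x)}L_{h_t}(x)\,dt$. Thus, for every $h\in H$,
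$$R(\hat h)-R(h)=\mathrm E_Q\int_0^{w(x)}\big(L_{h_t}(x)-L_h(x)\big)\,dt=\int_0^\infty S(t)\big(R_{Q_t}(h_t)-R_{Q_t}(h)\big)\,dt. \tag{4}$$
The subsample used for $h_t$ has size $n_t\sim\mathrm{Bin}(m,S(t))$. Given its size, it is an i.i.d. sample from $Q_t$, labeled by the original rule. Hence $\mathrm E[R_{Q_t}(h_t)]-R_{Q_t}(h)\le\mathrm E[r(n_t+1)]$, and (2) concludes the proof. □

If slicing is run with an integrable approximation $u\ge0$ of $w$, the same proof gives the bound $\Lambda$ computed from $u$, plus $\mathrm E_Q|w-u|$.

Theorem 1 contains the bound for rejection sampling with the best cap. For any $\theta>0$, apply Jensen's inequality to the first integral in (3) on $[0,\theta]$, and use $\phi(s)\le s$ beyond $\theta$. Since $\int_0^\infty S(t)\,dt=1$, this gives
$$\Lambda\le r\Big(\frac{m+1}\theta\Big)+\mathrm E_Q[(w-\theta)_+].$$

We now show that Theorem 1 is exact. The construction uses polynomial secret sharing [18] to ensure that a training point carries no information about points of larger weight.

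**Theorem 2 (lower bound).** *For every $r$, $m$ and $\nu$, we have $\mathcal E_\infty=\Lambda$. For each $r$, a single realizable problem gives the lower bound for all $m$ and $\nu$.*

*Proof.* Let $X=\mathbb N\times(0,1)$, with points $x=(a,s)$. A labeling rule is a family $g=(g_{b,k})_{b,k\ge1}$ of real polynomials with $\deg g_{b,k}<k$. The label of $x$ is the array
$$y_{b,k}=g_{b,k}(a),\qquad b\le a,\quad k\ge1.$$
A prediction is a real sequence $\hat y$, and
$$L(x,\hat y,y)=\sum_{k\ge1}(c_k-c_{k+1})\,1_{\hat y_k\ne y_{a,k}}\in[0,1].$$
The hypothesis indexed by $g$ predicts $\hat y_k=g_{a,k}(a)$, so the problem is realizable.

*The problem has a proper learner of rate $r$.* The learner fits each polynomial by the interpolant of lowest degree through its observed values. We use the leave-one-out argument of [11]. Fix $n+1$ examples, and predict each from the others. The $k$th term of the loss is incurred at an example only if its value of $a$ is not repeated and is among the $k$ largest distinct values. This happens for at most $\min(k,n+1)$ examples. By exchangeability, the expected risk from $n$ examples is at most
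$$\frac1{n+1}\sum_{k\ge1}(c_k-c_{k+1})\min(k,n+1)=\frac1{n+1}\sum_{i=1}^{n+1}c_i=r(n+1).$$

*No algorithm improves on $\Lambda$.* Fix an integer $K$. Under $Q$, let $s$ be uniform and let $a=\lceil K(1-s)\rceil$. Let $w(x)=w^*(s)$. Draw all the coefficients of all the polynomials as independent standard Gaussians.

Let $x_1,\dots,x_m$ be the training points and let $x_0\sim Q$ be independent of them. The expected target risk is $\mathrm E[w(x_0)L_{\hat h}(x_0)]$. Let $I=1+\#\{j\ge1:s_j<s_0\}$.

Suppose that $a_0\notin\{a_1,\dots,a_m\}$. The sample then reveals $g_{a_0,k}$ at no more than $I-1$ points, all different from $a_0$. Evaluations at up to $k$ distinct points are linearly independent on the polynomials of degree less than $k$. So, for $k\ge I$, the conditional law of $g_{a_0,k}(a_0)$ is a nondegenerate Gaussian, and any prediction of it is wrong almost surely. The loss is therefore at least $\sum_{k\ge I}(c_k-c_{k+1})=c_I$.

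Given $x_0$, the probability that $a_0\in\{a_1,\dots,a_m\}$ is at most $m/K$. Since $c_I\le1$ and $\mathrm E[w(x_0)]=1$, the expected risk is at least
$$\mathrm E[w(x_0)\,c_I]-m/K=\Lambda-m/K,$$
where the equality follows from the exchangeability of $x_0,\dots,x_m$. Some fixed $g$ gives at least this average risk. Letting $K\to\infty$ proves $\mathcal E_\infty\ge\Lambda$, and Theorem 1 gives the reverse inequality. □

Assuming that the learner is agnostic improves the guarantee by at most a constant factor.

**Proposition 1 (agnostic case).** *If the definition of $\mathcal E_\infty$ is restricted to agnostic problems with binary labels, its value is at least $\Lambda/11$.*

*Proof.* On the same space $X$, let $y\in\{0,1\}$ and $L(x,\hat y,y)=c_a(\hat y-y)^2$. Let $H$ consist of all $[0,1]$-valued functions of $a$. On each cell $C=\{a\}\times(0,1)$, the learner predicts the average $\hat\eta_C$ of the observed labels, or $1/2$ if there are none.

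Let $\eta_C=\mathrm E[y\mid x\in C]$. With $k$ observations in $C$, the mean squared error of $\hat\eta_C$ is at most $1/(k+1)$. Since $\mathrm E[1/(\mathrm{Bin}(n,\pi)+1)]\le1/((n+1)\pi)$, we obtain
$$D(C)\,\mathrm E[(\hat\eta_C-\eta_C)^2]\le\min\Big\{D(C),\frac1{n+1}\Big\}. \tag{5}$$
The right-hand sides sum to at most one, and the costs $c_a$ are nonincreasing. So the expected excess risk is at most $\sum_{a\le n+1}c_a/(n+1)=r(n+1)$.

For the lower bound, let $s$ be uniform, $a=\lceil(m+1)s\rceil$ and $w(x)=w^*(s)$. Label each cell by an independent fair bit, so that the optimal risk is zero. Each cell is missed by the sample with probability at least $1/e$, and the expected loss on a missed cell is at least $c_a/4$. The expected risk is thus at least
$$\frac1{4e}\int_0^1w^*(s)\,c_{\lceil(m+1)s\rceil}\,ds.$$
This integral is at least $\Lambda$, by (3) applied to the linear interpolation of $\rho$ between the integers. □

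## 4 Relationship with the Rényi divergences

As in [6], let $d_\alpha(P\|Q)=\mathrm E_Q[w^\alpha]^{1/(\alpha-1)}$, and let $M\le\infty$ be the essential supremum of $w$. We first identify the factor by which a given shift reduces the sample size.

**Corollary 1 (fixed shift).** *Let $r=r_{p,\beta}$ and $\ell_\beta=\big(\int_0^MS(t)^{1-\beta}dt\big)^{1/\beta}$. Then*
$$\mathcal E_\infty\le\Big(\frac{p\,\ell_\beta}{m+1}\Big)^\beta\qquad\text{and}\qquad\lim_{m\to\infty}\frac{\mathcal E_\infty}{r(m+1)}=\ell_\beta^{\,\beta}.$$
*In particular, the rate $n^{-\beta}$ is preserved if and only if $\ell_\beta<\infty$.*

*Proof.* The inequality follows from (3) and $\phi(s)\le(p/(m+1))^\beta s^{1-\beta}$. By (2), the ratio equals $\int_0^M\mathrm E[\rho(N_t)/\rho(m+1)]\,dt$. The integrand tends to $S(t)^{1-\beta}$ by the law of large numbers, so Fatou's lemma gives the matching lower limit. □

The effective sample size is thus $m/\ell_\beta$. For $\beta=1$, it is $m/M$. For $\beta<1$, let $\alpha=1/(1-\beta)$. Then $\ell_\beta^{\,\beta}$ is the Lorentz $L_{\alpha,1}$ norm of $w$, and Minkowski's inequality applied to $w=\int_0^\infty1_{w>t}\,dt$ gives $\ell_\beta\ge d_\alpha(P\|Q)$. By Markov's inequality, $\ell_\beta$ is finite if a Rényi divergence of any order above $\alpha$ is finite. The order $\alpha$ itself does not suffice, as the tail $S(t)\asymp(t\log t)^{-\alpha}$ shows.

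Consider, for example, two centered Gaussians on the line with $\sigma_P>\sigma_Q$. Here $S(t)\asymp t^{-\kappa}(\log t)^{-1/2}$ with $\kappa=\sigma_P^2/(\sigma_P^2-\sigma_Q^2)$. The rate $n^{-\beta}$ is therefore preserved exactly when $\beta<\sigma_Q^2/\sigma_P^2$. The threshold $\sigma_Q>\sigma_P/\sqrt2$ found in [6] is the case $\beta=1/2$.

We next assume only a bound on the second moment.

**Corollary 2 (bounded second moment).** *Let $r=r_{p,1/2}$ and $\epsilon=\sqrt{p/(m+1)}\le1$. Then*
$$\mathcal E_\infty\le\sqrt{d_2(P\|Q)}\ \epsilon\sqrt{1+\tfrac12\log\tfrac1\epsilon}. \tag{6}$$
*For fixed $p$ and $d>1$, as $m\to\infty$,*
$$\sup_{\nu:\ \mathrm E[w^2]\le d}\mathcal E_\infty=\Big(\frac12+o(1)\Big)\sqrt{\frac{(d-1)\,p\log m}m}.$$

*Proof.* Here $\phi(s)=\min(s,\epsilon\sqrt s)$, so $\|\phi'\|_2^2=\epsilon^2(1+\frac12\log\frac1\epsilon)$ on $(0,1)$. As in the classical bounds for order statistics [10], we apply the Cauchy-Schwarz inequality to the last integral in (3). This gives (6). Applying it to $w^*-1$ instead gives $\Lambda\le\epsilon+\sqrt{d-1}\,\|\phi'\|_2$, which is the asymptotic upper bound.

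For the lower bound, let $\delta=\epsilon^2\log m$ and $\gamma^2=(d-1)/(1+\log\frac1\delta)$. Take
$$w^*(s)=1-\gamma(2-\sqrt\delta)+\gamma\max(s,\delta)^{-1/2}.$$
For large $m$, this function is positive, with mean one and variance at most $d-1$. Whenever $S(t)>0$, we have $(m+1)S(t)\ge p\log m$. Chebyshev's inequality then gives $\mathrm E[\rho(N_t)]\ge(1-o(1))\sqrt{p(m+1)S(t)}$, uniformly in $t$. By (2),
$$\Lambda\ge(1-o(1))\,\epsilon\int_0^\infty\sqrt{S(t)}\,dt=(1-o(1))\,\epsilon\int_0^1\frac{w^*(s)}{2\sqrt s}\,ds\ge(1-o(1))\,\frac{\epsilon\gamma}2\log\frac1\delta .$$
Since $\log(1/\delta)\sim\log m$, the result follows. □

The function of $\epsilon$ in (6) is that of Theorem 5 of [6], divided by $\sqrt2$. For a loss class of pseudo-dimension $p$, the logarithm can be avoided: chaining bounds the expected excess risk of weighted empirical risk minimization by $O(\sqrt{p\,d_2(P\|Q)/m})$ [19, Theorems 2.6.7 and 2.14.1]. Corollary 2 and Proposition 1 show that no algorithm avoids it for all problems of the same rate.

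The bound (6) also has a high-probability form. Suppose that, for some $1\le k\le p\le m$, the positive part of the excess risk of $\mathcal A$ always has $L^k$ norm at most $r_{p,1/2}(n+1)$. Since $\Pr[n_t\le mS(t)/2]\le e^{-mS(t)/8}$, the corresponding norm for $h_t$ is at most one and at most
$$\sqrt{2p/(mS(t))}+e^{-mS(t)/(8k)}\le3\sqrt{p/(mS(t))}.$$
Apply Minkowski's inequality to (4), and then Markov's inequality. With probability at least $1-e^{-k}$, the excess risk of slicing is at most $9$ times the right-hand side of (6), taken with $\epsilon=\sqrt{p/m}$.

## 5 Learning Guarantees - Proper and Piecewise Cases

The sliced predictor need not belong to $H$, even when $\mathcal A$ is proper. We first show that this cannot be avoided in multiclass classification with the zero-one loss.

### 5.1 Example

We use hypotheses whose labels can reveal their identity, a device borrowed from [7]. Let $X=\mathbb N$. For $k\ge2$, call a set $A$ *admissible* in either of two cases:

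- $A$ is a *transversal*, consisting of one point from each pair $\{2i-1,2i\}$ with $i\le k$;
- $A$ is a singleton in $\{2k+1,\dots,3k\}$.

The hypothesis $h_{k,A}$ outputs the label $(k,A)$ on $A$ and $(k,\emptyset)$ elsewhere. Let $H$ contain all these hypotheses, and let the labels be given by one of them.

This problem has a proper learner of rate $r_{9,1/2}$. Any example reveals $k$. If $n+1\le k^2$, the learner returns the target when a label reveals it, and otherwise uses a random admissible singleton. Since $\pi(1-\pi)^n\le1/(n+1)$ for all $\pi\in[0,1]$, its expected error is at most $1/k+1/(n+1)$. If $n+1>k^2$, it returns any consistent hypothesis. This can be wrong only on unseen points of $\{1,\dots,3k\}$, so its expected error is at most $3k/(n+1)$. Both bounds are at most $3/\sqrt{n+1}$.

Now let $k=\lceil(2m)^{1/3}\rceil$, and let the target be given by a uniformly random transversal $A$. Give each point of $\{1,\dots,2k\}\setminus A$ mass $k^{-3}$ under $Q$ and $k^{-2}$ under $P$. Spread the rest of each distribution uniformly on $\{2k+1,\dots,3k\}$. We can take $w=k$ on $\{1,\dots,2k\}$ and $w=k/(k+1)$ elsewhere. This function does not depend on $A$, and $d_2(P\|Q)<2$.

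Consider a proper algorithm that is given $w$ and the sample. Let $V$ be the number of pairs missed by the sample, so that $\mathrm E[V]\ge k/2$. Given the sample, a transversal has expected error at least $V/(2k^2)$. A singleton has error $(1-1/k)/k\ge V/(2k^2)$, and a hypothesis with the wrong $k$ has error one. Every such algorithm therefore has expected error at least $1/(4k)=\Omega(m^{-1/3})$. In contrast, $\int_0^\infty\sqrt{S(t)}\,dt\le2$, so slicing has expected error at most $6/\sqrt{m+1}$.

### 5.2 Bounds for $q$ hypotheses

The algorithm of [6, Section 5] groups the examples into bins according to their weights. We use such bins to train $q$ separate hypotheses. Choose thresholds $0=\theta_0<\theta_1\le\dots\le\theta_q$, and let $X_j=\{\theta_{j-1}<w\le\theta_j\}$. Keep each example in $X_j$ with probability $w(x)/\theta_j$, run $\mathcal A$ on the examples kept, and use its output on $X_j$. Outside the bins, use any of these outputs. For $q=1$, this is rejection sampling with a cutoff.

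For $\pi\ge0$, let $\psi_\theta(\pi)=\theta\,\phi(\pi/\theta)$, which equals $\pi\,r((m+1)\pi/\theta)$ when $\pi>0$. As a function of $\pi$, it is continuous, nondecreasing, subadditive and at most $\pi$. It is also nondecreasing in $\theta$. Define
$$\Phi_q=\inf_{\theta_1,\dots,\theta_q}\Big\{\sum_{j=1}^q\psi_{\theta_j}(P(X_j))+P[w>\theta_q]\Big\}. \tag{7}$$

**Theorem 3.** *For every $r$, $m$, $\nu$ and $q\ge1$,*
$$\frac{\Phi_q}{960\,q^4}\le\mathcal E_q\le\Phi_q .$$
*If $r(z)\ge z^{-1/2}$ for all $z\ge1$, the lower bound also holds when only agnostic problems are allowed.*

*Proof.* An example is kept for bin $j$ with probability $\pi_j/\theta_j$, where $\pi_j=P(X_j)$. Given their number $n_j$, the examples kept are i.i.d. from $P$ conditioned on $X_j$. The binomial identity of Lemma 1 and Jensen's inequality bound the contribution of this bin to the expected excess risk by
$$\pi_j\,\mathrm E[r(n_j+1)]\le\theta_j\,\phi(\pi_j/\theta_j)=\psi_{\theta_j}(\pi_j).$$
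The remaining points contribute at most $P[w>\theta_q]$. This proves the upper bound. The lower bound is proved in the Appendix. □

In particular, for every rate and every law of the weights, rejection sampling gives the best guarantee for proper learning, up to an absolute constant. Under a second-moment condition, each additional hypothesis improves the exponent.

**Corollary 3.** *Let $r=r_{p,1/2}$, $d\ge2$ and $m+1>pd$. Up to factors that depend only on $q$,*
$$\sup_{\nu:\ \mathrm E[w^2]\le d}\mathcal E_q\ \asymp\ \Big(\frac{pd}{m+1}\Big)^{q/(2q+1)}.$$
*The same holds when only agnostic problems are allowed.*

*Proof.* By Theorem 3, it suffices to estimate $\Phi_q$. Here $\psi_\theta(\pi)=\min\{\pi,\sqrt{p\pi\theta/(m+1)}\}$. Define $\lambda>1$ by $\lambda^{2q+1}=(m+1)/(pd)$, so that $\sqrt{pd\lambda/(m+1)}=\lambda^{-q}$.

For the upper bound, take $\theta_j=d\lambda^j$ for $j\ge1$. Since $\mathrm E_P[w]\le d$, Markov's inequality gives $P(X_j)\le\lambda^{1-j}$ and $P[w>\theta_q]\le\lambda^{-q}$. Hence $\Phi_q\le(q+1)\lambda^{-q}$.

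For the lower bound, consider the weights $w_l=d\lambda^l/2$ for $0\le l\le q$. Give $w_l$ target mass $\lambda^{-l}/(2q)$ for $l\ge1$, and give the remaining mass, which is at least $1/2$, to $w_0$. The corresponding source masses sum to at most $2/d\le1$, and we place the rest of $Q$ at weight zero. Then $\mathrm E_Q[w^2]=\mathrm E_P[w]\le d$.

If $\theta_q<w_q$, the last term of (7) is at least $\lambda^{-q}/(2q)$. Otherwise, some bin contains two consecutive values $w_l$ and $w_{l+1}$. Its mass is at least $\lambda^{-l}/(2q)$ and its threshold is at least $d\lambda^{l+1}/2$, so its term is again at least $\lambda^{-q}/(2q)$. □

## 6 Conclusion

We determined what a rate of convergence implies under a known covariate shift. For unrestricted predictors, the answer is exactly the quantity $\Lambda$ in (1), and slicing attains it with any learner. For proper predictors, rejection sampling is optimal up to a constant, so the better guarantees of weighted empirical risk minimization depend on more than its rate.

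Our lower bounds concern the worst problem with a given rate. The extremal problems are constructed for this purpose, and particular problems can admit better bounds. The factor $q^4$ in Theorem 3 has not been optimized, and we do not know whether it can be replaced by an absolute constant.

## A Lower bound for piecewise predictors

We divide the input space into $q+1$ levels and allow each hypothesis to have zero loss, whatever the labels, on one level. Without shift, at most one level is difficult at any given sample size. Under the shift, all the levels are difficult at once.

Let $X=(0,1)$, let $Q$ be uniform, and let $w=w^*$. We may assume that $\Phi_q>0$. Set $\epsilon=\Phi_q/(q+1)^2$. Since $\Phi_q\le1$, we have $\epsilon<1$.

**The levels.** Choose $I_0=(0,a_1)$ with $P(I_0)=\epsilon$. For $j=1,\dots,q$ in turn, let $\tau_j=w(a_j)$ and choose $I_j=[a_j,a_{j+1})$ such that
$$\psi_{\tau_j}(P(I_j))=\epsilon,\qquad P([a_{j+1},1))>0 .$$
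Each $\tau_j$ is positive, because $P([a_j,1))>0$ and $w$ is nonincreasing. By continuity, the choice is possible whenever $\psi_{\tau_j}(P([a_j,1)))>\epsilon$.

Suppose that this condition first fails at some $j\le q$. Set $I_j=[a_j,1)$ and $\tau_{j+1}=0$, and use the thresholds $\tau_j\le\dots\le\tau_1$ in (7), repeating one of them if $j<q$. For $0\le l\le j$, the set $\{w>\tau_{l+1}\}$ is contained in $I_0\cup\dots\cup I_l$. The last term of (7) is therefore at most $\epsilon$. By subadditivity and monotonicity, the bin with threshold $\tau_l$ contributes at most
$$\sum_{i=0}^l\psi_{\tau_l}(P(I_i))\le P(I_0)+\sum_{i=1}^l\psi_{\tau_i}(P(I_i))\le(l+1)\epsilon .$$
This gives $\Phi_q\le\frac12(q+1)(q+2)\epsilon<\Phi_q$, a contradiction. So all the levels exist.

Let $\gamma_l=\epsilon/P(I_l)\le1$ for $0\le l\le q$, and let $z_l=(m+1)P(I_l)/\tau_l$ for $l\ge1$. The construction, together with $w\ge\tau_{l+1}$ on $I_l$, gives
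$$\gamma_l=r(z_l),\quad \rho(z_l)=\frac{(m+1)\epsilon}{\tau_l}\quad(l\ge1),\qquad\quad \gamma_l\,Q(I_l)\le\frac\epsilon{\tau_{l+1}}\quad(l<q). \tag{8}$$
Keeping these numbers fixed, enlarge $I_q$ to $[a_q,1)$. For $l<q$, divide $I_l$ into $K_l=\lceil4q(m+1)Q(I_l)\rceil$ cells of equal length.

**The problem.** Labels are in $\{0,1\}$, and predictions are in $[0,1]\cup\{\star,\bot\}$. On $I_l$, the loss is $\gamma_l(\hat y-y)^2$ for a numerical prediction, $0$ for $\star$, and $\gamma_l$ for $\bot$. A hypothesis of *type* $j\in\{0,\dots,q\}$ predicts

- an arbitrary constant in $[0,1]$ on each cell of $I_0,\dots,I_{j-1}$,
- the symbol $\star$ on $I_j$,
- the symbol $\bot$ on $I_{j+1},\dots,I_q$.

Let $H$ contain the hypotheses of all types. Let $F_0$ be the family of deterministic labelings that are constant on each cell and zero on $I_q$. Each has a hypothesis of type $q$ with zero loss.

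**The rate without shift.** Given $n$ examples from $D$, let $z=n+1$. Let $J$ be the largest index with $\gamma_J>r(z)$, or $J=0$ if there is none. Then
$$\gamma_l\le r(z)\quad(l>J),\qquad\quad\gamma_lK_l\le5q\,\rho(z)\quad(l<J). \tag{9}$$
The first inequality holds by the choice of $J$. For the second, suppose that $J\ge1$. Then $r(z_J)>r(z)$, so $z_J<z$. By (8) and $\tau_{l+1}\ge\tau_J$,
$$\gamma_lK_l\le4q(m+1)\epsilon/\tau_J+1=4q\rho(z_J)+1\le5q\rho(z).$$

For $j\le J$, let $\hat h_j$ be the hypothesis of type $j$ that uses the label averages of Proposition 1. Let $R_j^*$ be the least risk under $D$ among hypotheses of type $j$. By (5) and (9), for any labeling rule,
$$\mathrm E[R_D(\hat h_j)]-R_j^*\le\sum_{l<j}\gamma_lK_l/z\le5q^2r(z). \tag{10}$$
For a rule in $F_0$, (9) also gives $R_J^*\le r(z)$. The proper learner $\hat h_J$ then has expected excess risk at most $6q^2r(n+1)$.

Now allow all labeling rules, and assume that $r(z)\ge z^{-1/2}$ for $z\ge1$. For $j>J$, we have $R_J^*\le R_j^*+r(z)$, by keeping the same values on the levels below $J$. Together with (10), this gives
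$$\mathrm E\big[\min_{j\le J}R_D(\hat h_j)\big]\le\inf_{h\in H}R_D(h)+6q^2r(z).$$
For $n\ge1$, compute these candidates from only $\lfloor n/2\rfloor$ examples. Then $z=\lfloor n/2\rfloor+1$ and $r(z)\le2r(n+1)$. Return the candidate with the least loss on the other $\lceil n/2\rceil$ examples. There are at most $q+1$ estimates, each with variance at most $1/(4\lceil n/2\rceil)$. So the selection adds at most
$$2\sqrt{\frac{q+1}{4\lceil n/2\rceil}}\le\sqrt{\frac{3(q+1)}{n+1}}\le3q^2r(n+1)$$
to the expected risk. The expected excess risk is at most $15q^2r(n+1)$, a bound that is trivial for $n=0$.

In both cases, dividing the loss by $15q^2$ gives a problem with a proper learner of rate $r$.

**The risk under shift.** We work with the loss before this division. Draw the labeling uniformly from $F_0$. Each cell contains a training point with probability at most $1/(4q)$. By Markov's inequality and a union bound, with probability at least $1/2$, the missed cells carry at least half of the target mass of every level $l<q$.

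Condition on such a sample and on the $q$-piece predictor returned. The labels of the missed cells are still fair bits. There are $q+1$ types, so some type $l$ is absent from the predictor, which therefore never outputs $\star$ on $I_l$.

- If $l=q$, it outputs $\bot$ throughout $I_q$, and its risk is at least $\gamma_qP(I_q)\ge\epsilon$.
- If $l<q$, its expected loss at each point of a missed cell of $I_l$ is at least $\gamma_l/4$. Its expected risk is then at least $\gamma_lP(I_l)/8=\epsilon/8$.

The expected excess risk is thus at least $\epsilon/16$ for some labeling in $F_0$. After division of the loss, we obtain
$$\mathcal E_q\ge\frac{\Phi_q}{240\,q^2(q+1)^2}\ge\frac{\Phi_q}{960\,q^4}.\qquad\square$$
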